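# Approximation Schemes for Combinatorial Bandits and Stochastic Probing with General Symmetric Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial bandit algorithms for general rewards rely on an offline oracle: given $m$ independent random variables, select a feasible set $S$ with large $\mathbb E f(X_S)$. For submodular $f$, general-purpose oracles guarantee a $1-1/e$ fraction of the optimum. Approximation schemes have been found only for particular functions, such as the maximum, top-$k$ sums and concave functions of the sum. We show that symmetry is enough. For every symmetric monotone submodular function and every symmetric monotone norm, given by value queries, we obtain a deterministic polynomial-time approximation scheme (PTAS) under any matroid constraint, for both maximization and minimization. We also obtain a PTAS for the best adaptive policy with $K$ probes. For symmetric fractionally subadditive rewards, quasi-polynomial time is sufficient and necessary, and for symmetric subadditive rewards, exponential time is necessary. The PTAS gives a polynomial-time bandit algorithm with $\tilde O(\sqrt T)$ regret against a $1-\epsilon$ fraction of the optimum.

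## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a player repeatedly selects a feasible subset of $m$ arms, observes their random outcomes, and earns a reward that depends on them. Chen et al. [8] showed that, for independent arms, every bounded monotone reward can be learned. Their algorithm SDCB reduces learning to the offline problem

$$\max_{S\in\mathcal F}\ \mathbb E f(X_S). \tag{1}$$

An $\alpha$-approximation for (1) gives $\tilde O(\sqrt T)$ regret against an $\alpha$ fraction of the optimum. In the long run, the guarantee of a polynomial-time player is therefore decided by $\alpha$.

For submodular $f$ and a matroid $\mathcal F$, one can take $\alpha$ close to $1-1/e$ [1, 5]. Chen et al. reach $1-\epsilon$ in two applications. One is $K$-MAX, where $f$ is the maximum. The other is expected utility maximization, where $f$ is a suitable function of the sum. Each scheme uses the formula for its reward. Neither covers, for example, a risk-averse auctioneer who invites $K$ bidders to compete for several slots and has a concave utility for the sum of the winning bids.

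Two obstacles to improving on $1-1/e$ are classical. If $f$ may treat arms differently, exponentially many queries are needed [24]. If arms may be correlated, $K$-MAX contains maximum coverage, for which any improvement is NP-hard [9]. We show that removing both obstacles always yields a PTAS. No formula for $f$ and no continuity are required.

The proof has two main ideas. First, only the largest $\tilde O(1/\epsilon^2)$ outcomes need to be treated as random, even when arms are chosen adaptively. The others can be replaced by $O(\log m)$ deterministic quantiles. Second, although there are quasi-polynomially many quantile vectors, diminishing returns let us describe each one by the rounded values of $f$ on its prefixes. There are only polynomially many such descriptions.

Our contributions are:

(a) a PTAS for maximizing or minimizing $\mathbb E f(X_S)$ over a matroid, for every symmetric submodular function and every symmetric norm;

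(b) a PTAS for the best adaptive policy under a cardinality constraint, using only $\mathrm{poly}(1/\epsilon)$ rounds of probing;

(c) bounds showing that the cost of a $(1-\epsilon)$-approximation rises to quasi-polynomial for fractionally subadditive rewards, and to exponential for subadditive rewards.

The exponents in our running times are large, and we have not optimized them.

**Related Work.** After [8], schemes for the expected maximum were given by Mehta et al. [22] and by Segev and Singla [25]. Gravin et al. [13] treat position auctions, and Liu [21] treats top-$k$ sums under general constraints. Concave functions of the sum are covered by [4, 18]. For broader classes of symmetric submodular rewards, work on test scores [16, 26] gives constant factors, and we know of no ratio above $1-1/e$ for the whole class.

For adaptive selection, the greedy policy achieves $1-1/e$ [1], and schemes are known for the maximum and its top-$k$ variants [11, 25]. For general symmetric norms, Ibrahimpur and Swamy [15] give a constant-factor approximation for minimization over matroid bases, which we improve to $1+\epsilon$. Li et al. [19] prove a constant adaptivity gap for these norms.

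Several ingredients come from earlier work. Expected histograms determine expected symmetric norms up to constant factors [15, 23]. Separating huge outcomes and matching additive signatures follow [8, 20]. Our shifting step resembles linear grouping [10], and our counting arguments follow [6, 7]. The rounding uses ideas of [2, 12], and probing in batches goes back to [3, 11].

## 2 Setup and Notation

**Problem Formulation.** Arm $i\in[m]$ has an outcome $X_i\in[0,1]$ with an explicitly given finite rational distribution. The vector $x_S$ is $x$ with the coordinates outside $S$ set to zero. We write $r(S)=\mathbb Ef(X_S)$, and $h(S)=\sum_{i\in S}h_i$ for a weight vector $h$.

The family $\mathcal F$ consists of the independent sets, or the bases, of a matroid. It may be further restricted by one linear budget constraint. This covers cardinality constraints, knapsacks and spanning trees.

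A *policy* $\pi$ probes distinct arms one at a time, using the outcomes seen so far. Its value is $r(\pi)=\mathbb Ef(X_S)$, where $S$ is the random set it probes. A fixed set is a special case.

**Assumptions.** The following hold throughout.

**Assumption 1 (Independence).** $X_1,\dots,X_m$ are mutually independent.

**Assumption 2 (Symmetric monotone reward).** The function $f:[0,1]^m\to\mathbb R_{\ge0}$ is nondecreasing in each coordinate, is invariant under permutations of coordinates, and has $f(0)=0$.

We call $f$:

- *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, where $\vee$ and $\wedge$ act coordinatewise;
- a *norm* if it is the restriction of a norm on $\mathbb R^m$;
- *fractionally subadditive (XOS)* if each set function $S\mapsto f(x_S)$ is a maximum of nonnegative additive functions;
- *subadditive* if each such set function is subadditive.

The first two classes lie in the third, which lies in the fourth. We put $g(v)=f(v,0,\dots,0)$.

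**Computation Model.** We have an independence oracle for the matroid and a value oracle for $f$, whose answers are rationals of polynomial length. The input size is $|I|$.

## 3 Head-and-Profile Algorithm

Fix an integer $q\ge20$, eventually a large constant times $1/\epsilon$. Put $\delta=1/q$ and $\beta=\delta/8$. Choose an integer $n\ge64q$ with

$$\sum_{j\ge n}2q^2j^3e^{-\beta^2j/4}\le\delta^4. \tag{2}$$

We can take $n=O(q^2\log q)$. Put $\omega=\delta^8/n^3$ and $\eta=\omega/(16q^2n^3)$. If $m\le n$, exhaustive search solves all our problems in polynomial time, so assume $m>n$. The next definitions depend on a scale $W>0$.

**Giants.** A value $v$ is *giant* if $g(v)>qW$. Let $\tilde X_i$ be $X_i$ with giant values replaced by $0$, and let $\gamma_i=\mathbb E[g(X_i)\mathbf 1\{X_i\text{ is giant}\}]$. Let $V$ consist of $0$ and all possible values of the $\tilde X_i$.

**Heads.** Let $\xi_j=\delta W/\max(j,n)^2$. For $v\in V$, let $[v]_j$ be the least $v'\in V$ with $\lfloor g(v')/\xi_j\rfloor=\lfloor g(v)/\xi_j\rfloor$. Then $[v]_j\le v$ and $g(v)\le g([v]_j)+\xi_j$. For $j\ge n$, the set $\Theta_j$ of positive rounded values has at most $q^2j^2$ elements.

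The *head* $\tau(x)$ of $x\in V^m$ lists its $n$ largest entries in decreasing order, each rounded by $[\cdot]_n$. The number of possible heads is bounded by a function of $q$.

**Profiles.** Define

$$\lambda_S(v)=\sum_{i\in S}\Pr[\tilde X_i\ge v],\qquad \lambda^>_S(v)=\sum_{i\in S}\Pr[\tilde X_i>v].$$

For $t>0$, let $v_t(S)$ be the largest $v\in V$ such that $v=0$ or $\lambda_S(v)\ge t$. Thus $\lambda_S^>(v_t(S))<t$.

Let $n_0=n$ and $n_l=\min\{m,\lfloor(1+\beta/4)n_{l-1}\rfloor\}$, stopping at $n_k=m$. Then $k=O(q\log m)$. The *profile* of $S$ is $u(S)=(v_{n_1}(S),\dots,v_{n_k}(S))$.

Let $F(\tau,u)$ be the value of $f$ on the vector that starts with $\tau$ and has $u_l$ in positions $n_{l-1}+1,\dots,n_l$. Lemma 5 shows that, in expectation, the reward can be replaced by

$$\Psi(S,\tau)=F(\tau,u(S))+\gamma(S),\qquad \tau=\tau(\tilde X_S).$$

Lemma 6 lists polynomially many *brackets* $(u^-,u^+)$. Every relevant profile lies in a bracket across which $F$ changes little.

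**Signatures.** A *test* is a weight vector $h$ with entries in $[0,1]$, together with a cap $t\ge1$. A set $S'$ *agrees* with $S$ on the test if both of the following hold:

- $|\min\{h(S'),t\}-\min\{h(S),t\}|\le\eta t$;
- if $t\le1/\eta$ and $h(S)<t$, then $h_i\le\eta$ for all $i\in S\triangle S'$.

A scale and a bracket define three kinds of tests.

- **(G)** $h_i=\min\{1,\gamma_i/(4W)\}$, with cap $1$.
- **(H)** For each $v\in\Theta_n$: $h_i=\Pr[\tilde X_i\ge v]$, with cap $4n$.
- **(P)** For each $l\in[k]$: $h_i=\Pr[\tilde X_i\ge u_l^-]$ and $h_i=\Pr[\tilde X_i>u_l^+]$, each with cap $2n_l$.

**Algorithm 1 (Head-and-Profile).**

1. Enumerate the positive scales $W=2^s r(\{i\})$, for $i\in[m]$ and $0\le s\le\lceil\log_2m\rceil$.
2. For each scale, enumerate the brackets of Lemma 6.
3. For each bracket, run the procedure of Lemma 8 on (G), (H) and (P). Add its output to a list $\mathcal L$.
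4. Do the same for the single test $h_i=\mathbf 1\{r(\{i\})>0\}$ with cap $1$.
5. Estimate $r$ on $\mathcal L$ using $\Psi$, and return the best set.

**Approximation Guarantee.**

**Theorem 1.** *Let $f$ be submodular or a norm. In deterministic time $|I|^{\mathrm{poly}(1/\epsilon)}$, Algorithm 1 builds a list $\mathcal L\subseteq\mathcal F$ such that every $S\in\mathcal F$ has some $S'\in\mathcal L$ with*

$$|r(S')-r(S)|\le\epsilon\, r(S).$$

*It is a PTAS both for maximizing and for minimizing $r$ over $\mathcal F$.*

The proof is in Appendix A.

## 4 Extension to Adaptive Selection

Let $\mathsf{OPT}_{\rm ad}$ be the largest value of a policy that makes at most $K\le m$ probes.

**Theorem 2.** *Let $f$ be submodular or a norm, and fix $\epsilon>0$. In polynomial time one can construct a randomized policy with at most $K$ probes and value at least $(1-\epsilon)\mathsf{OPT}_{\rm ad}$. The policy makes its probes in $\tilde O(\epsilon^{-9})$ batches.*

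*Proof Sketch.* The approximation by $\Psi$ holds for all policies, so a policy need only react when the head changes. This happens a bounded number of times. Some near-optimal policy is therefore a tree of constant size with a batch at each node. Assignments of arms to the nodes are the bases of a partition matroid, to which the method of Theorem 1 applies. Appendix B gives the full proof. ∎

## 5 Larger Classes of Rewards

**Theorem 3.** *Consider maximizing $r$ over $\mathcal F$.*

1. *For XOS rewards, a randomized algorithm finds a $(1-\epsilon)$-approximation with high probability in time $|I|^{O_\epsilon(\log m)}$.*
2. *For XOS rewards, expected ratio $4/5$ requires $m^{\Omega(\log m)}$ value queries.*
3. *For subadditive rewards, any constant expected ratio above $1/2$ requires $2^{\Omega(m)}$ value queries.*

*The lower bounds hold for partition matroids and outcomes with at most two possible values each.*

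The proof is in Appendix C.

## 6 Applications

**Combinatorial Bandits.** Suppose the distributions are unknown, and the player sees the outcomes of the selected arms. Let $K=\max_{S\in\mathcal F}|S|$, and let $M$ be the largest possible reward. Theorem 1 of [8] states that, for independent arms and a monotone reward, SDCB with an $\alpha$-approximation oracle satisfies

$$\alpha T\max_{S\in\mathcal F}r(S)-\sum_{t\le T}\mathbb E\,r(S_t)\le93M\sqrt{mKT\ln T}+\left(\frac{\pi^2}{3}+1\right)\alpha Mm.$$

By our Theorem 1, this holds with $\alpha=1-\epsilon$ for every symmetric submodular reward and every symmetric norm. Each round takes polynomial time when the observed outcomes have polynomial bit length.

The irrational confidence radii of SDCB cause no difficulty. In round $t$, each distribution passed to the oracle has mass at least $1/\sqrt t$ at $1$, so the offline optimum is at least $M/(K\sqrt t)$. Radii with $O(\log(mt/\epsilon))$ bits therefore suffice.

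**Examples.** The submodular class contains the maximum, top-$k$ sums, position-auction welfare and $1-\prod_i(1-x_i)$. It is closed under sums and under composition with increasing concave functions that vanish at $0$. In particular, it contains the auctioneer of Section 1. Norms add, for example, Orlicz norms and maxima of scaled top-$k$ norms.

**Several Objectives and Latent States.** The list in Theorem 1 can approximate any constant number of objectives at once, each with its own reward and product distribution (Appendix A.7). Hence there is also a PTAS when the outcomes follow a given mixture of constantly many product distributions.

# Appendix

## A Missing Proofs from Section 3

Sections A.1–A.3 justify the use of $\Psi$. Section A.4 constructs the brackets. Section A.5 shows that sets agreeing on the tests behave alike, and Section A.6 finds such sets. Unless stated otherwise, $f$ is submodular or a norm. Constants in $O(\delta W)$ are absolute.

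### A.1 A Shifting Lemma

A submodular reward is XOS, with additive functions given by marginal contributions along orderings of the coordinates. A monotone norm is XOS, using the positive parts of dual vectors.

Let $f$ be XOS and let $C_1,\dots,C_q$ partition $[m]$. An additive function that attains $f(x)$ shows that

$$\frac1q\sum_{c=1}^q f(x_{[m]\setminus C_c})\ge(1-\delta)f(x). \tag{3}$$

Submodular rewards and norms also satisfy

$$f(y)-f(x)\le\sum_i\big(g(y_i)-g(x_i)\big)\qquad\text{for }x\le y. \tag{4}$$

To see this, raise one coordinate at a time and apply submodularity or the triangle inequality.

Let $\phi(j)=j-\lfloor j/q\rfloor$. For $j\ge2q$ we have $\phi(j)\le(1-4\beta)j$.

**Lemma 1.** *Let $a,b\in[0,1]^m$.*

*(i) If $f$ is XOS and $a_j\le b_i$ whenever $i\le\phi(j)$, then $(1-\delta)f(a)\le f(b)$.*

*(ii) If $f$ is submodular or a norm, and $g(a_j)\le g(b_i)+\xi_i$ whenever $i\le\phi(j)$, then $(1-\delta)f(a)\le f(b)+\delta W$.*

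*Proof.* By (3), some residue class of positions modulo $q$ can be deleted from $a$ at a loss of at most $\delta f(a)$. Close the gaps and pad with zeros to obtain $a'$. A surviving entry $a_j$ moves to a position $i\le\phi(j)$.

In case (i), $a'\le b$. In case (ii), (4) gives $f(a')\le f(a'\vee b)\le f(b)+\sum_i\xi_i$, and $\sum_i\xi_i\le2\delta W/n$. ∎

### A.2 Giants and Rare Events

For a policy, let $Y_t$ be the value of $f$ on the truncated outcomes of its first $t$ probes, and let $Y=f(\tilde X_S)$. Call the policy *$\mu$-bounded* if, for every $t\ge0$, the expectation of $Y-Y_t$ given the first $t$ probes is at most $\mu$. By subadditivity and independence, a fixed set is $\mathbb EY$-bounded.

**Lemma 2.** *Let $f$ be subadditive.*

*(i) If $r(S)\le W$, then $\gamma(S)\le2W$.*

*(ii) If a policy $\pi$ is $\mu$-bounded and always has $\gamma(S)\le3W$, then*

$$0\le\mathbb E[Y+\gamma(S)]-r(\pi)\le9\delta W+6\delta\mu.$$

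*(iii) For a $\mu$-bounded policy and an event $\mathcal E$ of probability at most $4\delta^4$, we have $\mathbb E[Y\mathbf 1_{\mathcal E}]\le2\delta W+4\delta^2\mu$.*

*Proof.* Let $G$ be the event that a giant is observed.

(i) Markov's inequality gives $\Pr[G]\le\delta$. Counting only outcomes with exactly one giant gives $r(S)\ge(1-\delta)\gamma(S)$.

(ii) The decision to probe an arm is independent of its outcome, so subadditivity gives the left inequality.

For the right inequality, let $p_i\le\gamma_i/(qW)$ be the probability that $X_i$ is giant. Then $p(S)\le3\delta$ always, so $\Pr[G]\le3\delta$. Off $G$ the reward is $Y$. On $G$ it is at least $g$ of the first giant. Writing $i_t$ for the $t$-th probe, the first giant contributes

$$\mathbb E\sum_t\gamma_{i_t}\mathbf 1\{\text{no giant before }t\}\ge\mathbb E[\gamma(S)\mathbf 1_{G^c}]\ge\mathbb E\gamma(S)-9\delta W.$$

If probe $t$ is giant, then $Y=Y_{t-1}+(Y-Y_t)$. Hence

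$$\mathbb E[Y\mathbf 1_G]\le\mathbb E\sum_tp_{i_t}(Y_{t-1}+\mu)\le6\delta\mu.$$

(iii) The increments $\Delta_t=Y_t-Y_{t-1}$ lie in $[0,qW]$, and $Y^2=\sum_t\Delta_t^2+2\sum_t\Delta_t(Y-Y_t)$. Thus $\mathbb EY^2\le(qW+2\mu)\mu$. Apply Cauchy–Schwarz. ∎

### A.3 Only the Head Is Random

Let $N_x(v)=|\{i:x_i\ge v\}|$. Fix a policy and $v>0$, and abbreviate $N=N_{\tilde X_S}(v)$ and $\lambda=\lambda_S(v)$. For $t>0$ and $b\in(0,1)$,

$$\Pr[N\ge t,\ \lambda\le(1-b)t]\le e^{-b^2t/2},\qquad \Pr[\lambda\ge t,\ N\le(1-b)t]\le e^{-b^2t/2}. \tag{5}$$

Indeed, $z^Ne^{(1-z)\lambda}$ is a supermartingale along the probes for every $z>0$. Apply Markov's inequality with $z=1/(1-b)$ and with $z=1-b$. By (2), a special case is

$$\Pr[\lambda\ge2.5n,\ N\le2n]\le e^{-n/20}\le\omega. \tag{6}$$

Call a pair $(S,x)$ *typical* if, for all $j>n$ and $v\in\Theta_j$:

- **(T1)** $N_x(v)\ge j$ implies $\lambda_S(v)>(1-\beta)j$;
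- **(T2)** $\lambda_S(v)\ge(1-\beta)j$ implies $N_x(v)>(1-\beta)^2j$.

**Lemma 3.** *For every policy, $(S,\tilde X_S)$ is typical with probability at least $1-\delta^4/n$.*

*Proof.* By (5), the failure probability is at most $\sum_{j>n}2q^2j^2e^{-\beta^2j/4}$. Use (2). ∎

Call $u\in V^k$ a *lower profile* of $S$ if, for every $l$, either $u_l=0$ or $\lambda_S(u_l)\ge(1-\beta)n_l$. Call it an *upper profile* if $\lambda_S^>(u_l)\le(1+\beta)n_l$ for every $l$. The profile $u(S)$ is both.

**Lemma 4.** *Let $(S,x)$ be typical and let $\tau=\tau(x)$.*

*(i) For a lower profile $u$, $(1-\delta)F(\tau,u)\le f(x)+\delta W$.*

*(ii) For an upper profile $u$, $(1-\delta)f(x)\le F(\tau,u)+\delta W$.*

*Proof.* Sort $x$ in decreasing order. We check the hypothesis of Lemma 1(ii) for $i\le\phi(j)$. Note that $\xi_j\le\xi_i$.

(i) If $j\le n$, then $\tau_j\le x_j\le x_i$. Otherwise let $n_{l-1}<j\le n_l$ and $v=[u_l]_j$. If $v>0$, then $\lambda_S(v)\ge(1-\beta)j$, and (T2) gives $N_x(v)\ge\phi(j)$. So $x_i\ge v$, which also holds if $v=0$. Hence $g(u_l)\le g(x_i)+\xi_j$.

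(ii) If $i\le n$, then $g(x_j)\le g(x_i)\le g(\tau_i)+\xi_i$. Otherwise let $n_{l-1}<i\le n_l$ and $v=[x_j]_j$. If $v>u_l$, then (T1) gives

$$(1-\beta)j<\lambda_S(v)\le(1+\beta)n_l\le(1+\beta)(1+\beta/4)(1-4\beta)j,$$

which is false. So $v\le u_l$ and $g(x_j)\le g(u_l)+\xi_j$. ∎

**Lemma 5.** *(i) If $r(S)\le W$, then $F(0,u(S))\le3W$.*

*(ii) Let $\pi$ be $W$-bounded, and suppose that every set it can probe has $r(S)\le W$. Then*

$$\big|r(\pi)-\mathbb E\,\Psi(S,\tau(\tilde X_S))\big|=O(\delta W).$$

*Proof.* (i) By Markov's inequality and Lemma 3, some typical outcome has $f(x)\le2W$. Apply Lemma 4(i).

(ii) On typical outcomes, Lemma 4 gives $|F(\tau,u(S))-Y|\le2\delta(Y+W)$. On all outcomes, $F(\tau,u(S))\le nqW+3W$ by subadditivity and (i). By Lemmas 3 and 2(iii), atypical outcomes contribute $O(\delta W)$ to both expectations. Lemma 2(i) and (ii) account for the giants. ∎

### A.4 Polynomially Many Brackets

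**Lemma 6.** *One can list $m^{O(q\log q)}$ pairs in $V^k\times V^k$, in polynomial time per pair, with the following property. For every nonincreasing $u\in V^k$ with $F(0,u)\le3W$, some listed pair satisfies $u^-\le u\le u^+$ and*

$$F(\tau,u^+)\le F(\tau,u^-)+4\delta W\qquad\text{for every head }\tau.$$

*Proof.* *Submodular rewards.* Let $\zeta=\delta W/k$, and write $P(a_1,\dots,a_l)=F(0,(a_1,\dots,a_l,0,\dots,0))$. Having defined $u^-_{<l}$, put

$$c_l=\lfloor P(u^-_{<l},u_l)/\zeta\rfloor,\qquad u_l^-=\min\{v\in V:\lfloor P(u^-_{<l},v)/\zeta\rfloor=c_l\}.$$

Define $u^+$ and integers $c_l'$ in the same way, using the prefix $u^+_{<l}$ and taking the maximum. Then $u^-\le u\le u^+$.

Change $u$ into $u^-$ one coordinate at a time, in the order $1,\dots,k$. By submodularity, the change in $F(\tau,\cdot)$ at step $l$ is at most the change obtained with $\tau$ and all later coordinates set to zero. The latter is $P(u^-_{<l},u_l)-P(u^-_{\le l})\le\zeta$. Hence $F(\tau,u)-F(\tau,u^-)\le\delta W$. Likewise $F(\tau,u^+)-F(\tau,u)\le\delta W$, so $F(0,u^+)\le4W$.

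By monotonicity, $(c_l)$ and $(c'_l)$ are nondecreasing sequences in $\{0,\dots,4qk\}$. They determine $u^-$ and $u^+$, which can be recovered by scanning $V$. The number of such sequences is $\binom{4qk+k}{k}\le(5eq)^k=m^{O(q\log q)}$.

*Norms.* Here $g$ is linear. Partition $V$ into cells according to $g(v)$. The first cell is $[0,\delta W/m]$, and the others are consecutive intervals whose endpoints have ratio $1+\delta$. There are $O(q\log m)$ cells. Let $u_l^-$ and $u_l^+$ be the least and greatest values in the cell of $u_l$.

The sequence of cells is monotone, so it has $2^{O(q\log m)}$ possibilities. By the triangle inequality and monotonicity,

$$F(\tau,u^+)-F(\tau,u^-)\le F(0,u^+-u^-)\le\delta F(0,u)+\delta W\le4\delta W.\qquad∎$$

### A.5 Signatures

We use Le Cam's bound [17] in the following form. Suppose that independent sources each produce at most one point, source $i$ doing so with probability $p_i$. The resulting multiset is within total variation distance $\sum_ip_i^2$ of the Poisson process with the same intensity. Also, the total variation distance between two Poisson processes is at most the $\ell_1$ distance between their intensities.

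**Lemma 7.** *(i) If $S'$ agrees with $S$ on (H), then $\tau(\tilde X_S)$ and $\tau(\tilde X_{S'})$ are within total variation distance $3\omega$.*

*(ii) Suppose that $r(S)\le W$, that $(u^-,u^+)$ is the bracket of $u(S)$ from Lemma 6, and that $S'$ agrees with $S$ on (G) and (P). Then $|\gamma(S')-\gamma(S)|\le\delta W$. If moreover $(S,x)$ and $(S',x')$ are typical and have the same head, then*

$$(1-2\delta)f(x)\le f(x')+6\delta W,\qquad(1-2\delta)f(x')\le f(x)+6\delta W. \tag{7}$$

*Proof.* (i) Let $\Theta'=\{v\in\Theta_n:\lambda_S(v)\le3n\}$, an upper segment of $\Theta_n$. For $v\in\Theta'$, agreement gives $|\lambda_{S'}(v)-\lambda_S(v)|\le4n\eta$. It also gives $\Pr[\tilde X_i\ge v]\le\eta$ for $i\in S\triangle S'$.

For each set, consider the multiset of its rounded outcomes that lie in $\Theta'$. Use the same outcomes on $S\cap S'$. Replacing the contributions of $S\setminus S'$ and $S'\setminus S$ by Poisson processes costs at most $8n\eta$ in total. The two intensities differ by at most $8n\eta$ at each point. So the multisets are within distance $8n\eta(1+q^2n^2)\le\omega$.

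Let $v_\circ$ be the largest element of $\Theta_n\setminus\Theta'$, or $0$ if there is none. By (6), each outcome vector has at least $n$ entries of size at least $v_\circ$, except with probability $\omega$. In that case its head is the top $n$ of its multiset, padded with copies of $v_\circ$. This proves (i).

(ii) By Lemma 2(i), the test (G) has $h(S)\le1/2$. Hence $h(S')<1$, no weight in either set is truncated, and $|\gamma(S')-\gamma(S)|\le4\eta W$.

If $u_l^->0$, then $\lambda_S(u_l^-)\ge n_l$, so $\lambda_{S'}(u_l^-)\ge(1-2\eta)n_l$. Similarly $\lambda_S^>(u_l^+)<n_l$, so $\lambda^>_{S'}(u_l^+)\le(1+2\eta)n_l$. Thus $u^-$ is a lower profile, and $u^+$ an upper profile, of both sets. Lemmas 4 and 6 give

$$(1-\delta)f(x)\le F(\tau,u^-)+5\delta W,\qquad(1-\delta)F(\tau,u^-)\le f(x')+\delta W.$$

These imply the first inequality in (7). The second is symmetric. ∎

### A.6 Matching Logarithmically Many Tests

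We use two standard facts. Linear programs over a matroid polytope with explicit extra constraints can be solved to a vertex in polynomial time [14]. A point in an $s$-dimensional face of a matroid polytope has at most $2s$ fractional coordinates [12].

**Lemma 8.** *Let $\mathcal F$ have ground set $U$. Suppose that all caps are at most $4|U|$ and that, for every $t\ge1$, at most $C\ln(et)$ tests have cap at most $t$, where $C\ge1$. In time $|I|^{\mathrm{poly}(C/\eta)}$ one can list members of $\mathcal F$ such that, for every $S\in\mathcal F$, some listed $S'$ agrees with $S$ on all tests.*

*Proof.* Order the tests $(h^s,t_s)$, $s\le d$, by increasing cap. Then $s\le C\ln(et_s)$. Choose $t^*\ge1/\eta$, polynomial in $C/\eta$, such that $2C\ln(et)\le\eta t/2$ for all $t>t^*$. Put $\rho=\eta/(4C\ln(et^*))$.

*Guessing.* For each test with $t_s\le t^*$, let $A_s=\{i:h_i^s>\rho\}$.

- If $|S\cap A_s|\ge t^*/\rho$, guess $\lceil t^*/\rho\rceil$ of these elements and force them in. Both $S$ and the output then reach the cap, so they agree on this test.
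- Otherwise guess $S\cap A_s$, force it in, and force the rest of $A_s$ out. Every unforced element now has weight at most $\rho\le\eta$. This gives the second condition of agreement.

For every test, also guess $\min\{h^s(S),t_s\}$ rounded down to a multiple $b_s$ of $\eta t_s/2$. Since $d=O(C\log|U|)$, there are $|U|^{\mathrm{poly}(C/\eta)}$ guesses in all.

Let $Q$ be the face of the independence or base polytope given by the forced elements. Find $y^{d+1}\in Q$ that respects the budget and has $b_s\le\langle h^s,y^{d+1}\rangle\le b_s+\eta t_s/2$ for all $s$, omitting the upper bound when $b_s=t_s$. For the correct guesses, $\mathbf 1_S$ is such a point.

*Rounding.* For $s=d,d-1,\dots,0$, consider the points of $Q$ that keep every integral coordinate of $y^{s+1}$ and keep its inner products with $h^1,\dots,h^s$. Let $y^s$ be a vertex of this polytope that minimizes the budgeted cost. It lies in a face of $Q$ of dimension at most $s$, so it has at most $2s$ fractional coordinates. In particular, $y^0=\mathbf 1_{S'}$ for some $S'\in\mathcal F$.

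Test $s$ is preserved up to $y^s$. Afterwards only $2s$ unforced coordinates can move. If $t_s>t^*$, its value changes by at most $2s\le\eta t_s/2$. In the second guessing case, it changes by at most $2s\rho\le\eta/2$. Adding the guessing error gives the first condition of agreement. ∎

### A.7 Finishing the Proof of Theorem 1

The $n_l$ grow geometrically, so the tests of Algorithm 1 satisfy Lemma 8 with $C=\mathrm{poly}(q)$.

Fix $S\in\mathcal F$. If $r(S)=0$, step 4 lists a set of value zero. Otherwise $r(S)$ lies between $\max_{i\in S}r(\{i\})$ and $m$ times this number, so some scale has $r(S)\le W\le2r(S)$. Lemmas 5(i) and 6 give a bracket for $u(S)$. Lemma 8 gives $S'\in\mathcal L$ that agrees with $S$ on its tests.

By Lemmas 7(i) and 3, we can couple the two outcome vectors so that, except with probability $4\delta^4$, both are typical and have the same head. Let $Y$ and $Y'$ be the truncated rewards. By (7) and Lemma 2(iii),

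$$(1-3\delta)\mathbb EY\le\mathbb EY'+8\delta W,\qquad(1-3\delta)\mathbb EY'\le\mathbb EY+8\delta W.$$

Since $\mathbb EY\le W$, we get $\mathbb EY'\le2W$ and $|\mathbb EY-\mathbb EY'|=O(\delta W)$. Lemmas 7(ii) and 2(ii) now give $|r(S')-r(S)|=O(\delta)r(S)$.

It remains to estimate $r(S')$ for a listed set. We can compute $\mathbb E\Psi$ exactly by updating the distribution of the head one arm at a time. Start from $W=\sum_{i\in S'}r(\{i\})$, which lies in $[r(S'),m\,r(S')]$ and which we may assume positive. Halve $W$ while $\mathbb E\Psi<W/4$.

For large $q$, the error in Lemma 5(ii) is at most $W/8$. So $W\ge r(S')$ throughout, and $W\le8r(S')$ at the end. The final estimate has relative error $O(\delta)$. Taking $q=\Theta(1/\epsilon)$ proves the theorem. ∎

For a constant number of objectives, enumerate a scale and a bracket (or the test of step 4) for each one, and apply Lemma 8 to the union of their tests.

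## B Missing Proofs from Section 4

*Proof of Theorem 2.* First suppose we know a scale $W\ge2\mathsf{OPT}_{\rm ad}$. Split a sequence of at most $2K$ probes into two halves. By subadditivity, any policy with at most $2K$ probes has value at most $W$. The same holds for each of its continuations. So every such policy is $W$-bounded, and Lemmas 2 and 5 apply to it.

### B.1 Few Batches Suffice

Let $\pi_0$ maximize $\mathbb E\Psi$ among policies with $K$ probes. By Lemma 5, it achieves at least $\mathsf{OPT}_{\rm ad}-O(\delta W)$.

The new head is a function of the old head and the new outcome. By backward induction, we may take $\pi_0$ to be a deterministic function of the state $(S,\tau)$. Entries of the head only increase, so the head changes at most $L=q^2n^3$ times.

Let $s=\lceil\delta K/(2L)\rceil$, and simulate $\pi_0$ as follows.

1. List the next $s$ arms that $\pi_0$ would probe if its head did not change, or all remaining ones if there are fewer.
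2. In one batch, probe those that have not yet been probed.
3. Advance the simulation until its head changes or the list ends, and repeat.

This takes at most $L+\lceil K/s\rceil\le J$ batches, where $J=3q^3n^3$. Each change of head wastes at most $s-1$ probes, so there are at most $K+\delta K/2$ probes. The simulation probes a superset of the arms of $\pi_0$, so its $\Psi$ is at least as large.

Now let $\pi$ maximize $\mathbb E\Psi$ among all policies with $J$ batches and at most $K+\delta K/2$ probes. By Lemma 5, $r(\pi)\ge\mathsf{OPT}_{\rm ad}-O(\delta W)$.

By backward induction again, $\pi$ may choose each batch as a function of the heads of the earlier batches. It is thus a labeling of the complete tree of depth $J$ with one child for each possible head. This tree has constant size. Each internal node $z$ carries a batch $S_z$, and batches along a path are disjoint. For a leaf $\ell$, let $S_\ell$ be the union of the batches on its path. We give unreachable nodes empty batches, so every leaf has $|S_\ell|\le K+\delta K/2$.

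### B.2 Finding the Batches

A labeling assigns to each arm the antichain $A$ of internal nodes at which it appears. Labelings are therefore the bases of a partition matroid on the pairs $(i,A)$.

A test $h$ on $S_z$ lifts to this matroid with weights $h_i\mathbf 1\{z\in A\}$. A test on $S_\ell$ lifts with weights $h_i\mathbf 1\{A\text{ meets the path to }\ell\}$. Agreement on a lifted test implies agreement on the original one.

Enumerate a bracket for every leaf. Apply Lemma 8 to the following tests:

- (H) at every internal node;
- (G), (P), and the test $h\equiv1$ with cap $2K$, at every leaf.

This takes polynomial time because the tree has constant size. For the correct brackets, the output contains a labeling $\pi'$ that agrees with $\pi$ on all tests. In particular, $\pi'$ makes at most $K+\delta K$ probes.

Couple the runs of $\pi$ and $\pi'$ batch by batch, using Lemma 7(i). Except with probability $3\omega J\le\delta^4$, they reach the same leaf and hence have the same overall head. By Lemma 3, both runs are typical except with probability $2\delta^4/n$. Apply Lemma 7(ii) at the common leaf. Lemma 2 bounds the exceptional event and restores the giants, giving

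$$r(\pi')\ge r(\pi)-O(\delta W).$$

Discard the listed labelings that have a path with more than $K+\delta K$ arms. Among the others, choose one that maximizes $\mathbb E\Psi$, which we can compute exactly. By Lemma 5, its value is at least $\mathsf{OPT}_{\rm ad}-O(\delta W)$.

### B.3 Restoring the Budget and Finding the Scale

Choose a uniformly random residue modulo $q$. Run the chosen policy, but replace each probe whose time index has this residue by an independent sample from that arm's distribution. The number of real probes is at most $\phi(K+\lfloor K/q\rfloor)\le K$. The simulated run has the original distribution and is independent of the residue. By (3), the real probes retain at least a $1-\delta$ fraction of its value.

This also shows that the maximum of $\mathbb E\Psi$ found above is $\mathsf{OPT}_{\rm ad}\pm O(\delta W)$. Take $q$ large enough that this error is at most $W/16$.

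Start from $W=2K\max_ir(\{i\})$, which lies in $[2\mathsf{OPT}_{\rm ad},2K\,\mathsf{OPT}_{\rm ad}]$. Halve $W$ while the computed maximum is below $W/8$. The condition $W\ge2\mathsf{OPT}_{\rm ad}$ is maintained, and at the end $W\le16\mathsf{OPT}_{\rm ad}$. With $q=\Theta(1/\epsilon)$, we obtain the stated value and $J=\tilde O(\epsilon^{-9})$. ∎

## C Missing Proofs from Section 5

### C.1 Proof of Theorem 3(1)

Inequality (4) can fail for XOS rewards, so we guess exact quantiles. Let $S$ be optimal, and guess $W$ with $r(S)\le W\le2r(S)$. Guess $u=u(S)$, and guess $v_t=v_t(S)$ for $t=\eta,2\eta,\dots,3n$. There are $|I|^{O_\epsilon(\log m)}$ possibilities. Put $v^*=v_{3n}$.

Apply Lemma 8 to (G), to (P) with $u^-=u^+=u$, and to the tests $\Pr[\tilde X_i\ge v_t]$ and $\Pr[\tilde X_i>v^*]$ with cap $4n$. Let $S'$ agree with $S$ on these. Let $x$ and $x'$ be their sorted truncated outcome vectors. We couple them so that

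$$x_j\le x'_{\phi(j)}\quad\text{for all }j, \tag{8}$$

except with probability $3\delta^4$.

*Entries above $v^*$.* For $v\in V$ with $v>v^*$, round $\lambda_S(v)$ down to a multiple $t$ of $\eta$. If $t>0$, then $v_t\ge v$, so $\lambda_{S'}(v)\ge t-4n\eta$. In every case, $\lambda_{S'}(v)\ge\lambda_S(v)-5n\eta$.

Use the same outcomes on $S\cap S'$. Each arm of $S\triangle S'$ exceeds $v^*$ with probability at most $\eta$. At cost $8n\eta$, replace the outcomes above $v^*$ in $S\setminus S'$ and in $S'\setminus S$ by Poisson processes. Their expected numbers of points at or above $v$ satisfy $a(v)\le a'(v)+5n\eta$.

Realize these counts as the numbers of points of one unit-rate Poisson process in $[0,a(v)]$ and in $(5n\eta,5n\eta+a'(v)]$. The first count is at most the second for all $v$, unless $[0,5n\eta]$ contains a point. So, except with probability $13n\eta$, every $x_j>v^*$ has $x_j\le x_j'$.

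*Other entries with $j\le2n$.* If $v^*=0$, there is nothing to prove. Otherwise (6) gives $N_{x'}(v^*)>2n$, except with probability $\omega$.

*Entries with $j>2n$.* Choose $l$ with $(1-2\beta)j\le n_l\le(1-\beta)j$. Since $\lambda_S^>(u_l)<n_l$, (5) gives $x_j\le u_l$ except with probability $e^{-\beta^2j/2}$. If $u_l>0$, then $\lambda_{S'}(u_l)\ge(1-3\beta)j$. So (5) gives $x'_{\phi(j)}\ge u_l$ except with probability $e^{-\beta^2j/4}$. By (2), these failure probabilities sum to at most $\delta^4$.

This proves (8). Lemma 1(i), Lemma 2 and the test (G) now give $r(S')\ge r(S)-O(\delta W)$.

To estimate the value of a listed set $S'$, apply Lemma 2 with scale $\sum_{i\in S'}r(\{i\})$ and with $mq$ in place of $q$. It gives $\mathbb EY+\gamma(S')=(1\pm O(\delta))r(S')$, where $0\le Y\le m^3q\,r(S')$. By Hoeffding's inequality, polynomially many samples per set suffice. ∎

### C.2 Proof of Theorem 3(2)

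Both lower bounds use a random reward that, on any fixed query, almost always equals a fixed function $f_0$. An algorithm with few queries then almost always returns the set it would return on $f_0$. That set is independent of the hidden randomness.

There are $k$ groups of slots. Group $l$ has $s_l=10^{4l}$ slots, and $K=\sum_ls_l$. Each slot offers one arm of each type $a\in[K]$, and a feasible set takes one arm per slot. Thus $m=K^2$ and $k=\Theta(\log m)$.

An arm of type $a$ in group $l$ equals $\mathrm{hi}(l,a)$ or $\mathrm{lo}(l,a)$, each with probability $1/2$. We choose these positive values, for $a\le K+1$, so that:

- $\mathrm{hi}(l,a)$ increases strictly with $a$, and $\mathrm{lo}(l,a)$ decreases strictly with $a$;
- all high values of a group exceed all its low values, which exceed all values of later groups.

Define

$$\psi_l(x;a,b)=\min\left\{\frac{N_x(\mathrm{hi}(l,a))}{s_l},\frac12\right\}+\min\left\{\frac{N_x(\mathrm{lo}(l,b))}{s_l},1\right\}.$$

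For a uniformly random $a^*\in[K]^k$, let

$$f_0(x)=\frac{\mathbf 1\{x\ne0\}}{10}+\frac1k\sum_l\max_{a\in[K]}\psi_l(x;a+1,a),\qquad f(x)=\max\left\{f_0(x),\ \frac1k\sum_l\psi_l(x;a_l^*,a_l^*)\right\}.$$

Both functions are symmetric and monotone. They are XOS because they are built from capped counts by sums and maxima.

*Queries reveal little.* Fix $x$, and let $\Delta_l(a)=\psi_l(x;a,a)-\psi_l(x;a+1,a)$. These numbers are nonnegative, and their sum over $a$ is at most $1/2$. So at most ten values of $a$ have $\Delta_l(a)>1/20$.

If $f(x)\ne f_0(x)$, the average of the $\Delta_l(a_l^*)$ exceeds $1/10$. Then at least $k/10$ of them exceed $1/20$. This has probability at most $2^k(10/K)^{k/10}=m^{-\Omega(\log m)}$.

*Every fixed set is poor.* Let $\sigma_l=\sum_{l'<l}s_{l'}$. For the outcome $x$ of a feasible set,

$$N_x(\mathrm{hi}(l,a+1))+N_x(\mathrm{lo}(l,a))=2\sigma_l+s_l+Z_a,$$

where $Z_a$ is the number of high outcomes minus the number of low outcomes among the group's chosen arms of type above $a$. The $Z_a$ are partial sums of a simple random walk of length $s_l$. Doob's inequality gives $\mathbb E\max_aZ_a\le2\sqrt{s_l}$. Hence $\mathbb Ef_0\le1.13$. Averaging also over $a^*$ gives $\mathbb Ef\le1.13+1/(2K)$.

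*The hidden set is good.* Choosing type $a^*_l$ throughout each group $l$ gives value at least $3/2-1/(2\sqrt{s_1})>1.49$.

Since $f\le1.6$, an algorithm with $m^{c\log m}$ queries, for a small constant $c$, has expected value at most $1.13+o(1)$. This is less than $\frac45\cdot1.49$. ∎

### C.3 Proof of Theorem 3(3)

There are $K=m/2$ slots. Slot $j$ has positive values $\mathrm{lo}_j<\mathrm{mid}_j<\mathrm{hi}_j$, all above those of slot $j+1$. It offers a safe arm equal to $\mathrm{mid}_j$ and a risky arm uniform on $\{\mathrm{lo}_j,\mathrm{hi}_j\}$. A feasible set takes one arm per slot.

Let $y_j(x)$ be $-1$ if the $j$-th largest entry of $x$ is below $\mathrm{mid}_j$, be $1$ if it is at least $\mathrm{hi}_j$, and be $0$ otherwise. For a uniformly random $\sigma\in\{\pm1\}^K$, let $y_j^\sigma=y_j$ when $y_j\neq0$, and let $y_j^\sigma=\sigma_j$ otherwise. Define

$$f(x)=\mathbf 1\{x\ne0\}+\mathbf 1\Big\{\sum_jy_j\ge K/10\ \text{ or }\ \sum_jy_j^\sigma\ge K/5\Big\}.$$

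Let $f_0$ be the same function without the condition involving $\sigma$. The function $f$ is symmetric and monotone. It is subadditive because it takes values in $\{1,2\}$ on nonzero vectors.

For fixed $x$, Hoeffding's inequality gives $\Pr_\sigma[f(x)\ne f_0(x)]\le e^{-K/200}$. For every feasible set, it also gives $\mathbb Ef_0\le1+e^{-K/200}$. An algorithm with at most $e^{K/400}$ queries therefore has expected value $1+o(1)$.

Now choose the safe arm exactly where $\sigma_j=1$. Over the randomness of $\sigma$ and the outcomes, the $y_j^\sigma$ are independent with mean $1/2$. So this set has expected value $2-o(1)$, and the algorithm's ratio is at most $1/2+o(1)$. ∎
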